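# Classifying the Locality of Stable Assignments through Distributed Conflict Removal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stable assignments of customers to servers can be found in a number of rounds that is independent of the network size $n$ (Czygrinow et al., DISC 2012; Brandt et al., SPAA 2021). We determine how far this extends when customers choose sets of servers, as in a congestion game. We assume bounded degrees, nondecreasing latencies, and connection costs and latencies from a fixed finite set of rationals. For every family of customer cost functions, the hardest resulting problems have one of three complexities in the LOCAL model: $O(1)$ if the family satisfies gross substitutes, otherwise $\Theta(\log^* n)$ if it consists of valuated delta-matroids, and otherwise $\log^{\Theta(1)} n$. The same classification holds for locally optimal orientations with arbitrary finite node costs. The $O(1)$ and $O(\log^* n)$ algorithms use a new tool, the *conflict removal game*. We also show that for convex integer load costs of slope at most 2 in absolute value, an orientation that no reversal of at most $r$ edges improves has deterministic $n$-independent complexity $\Delta^{\Theta(r)}$, where $\Delta\ge3$ is the maximum degree.

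## 1 Introduction

Few natural graph problems can be solved by distributed algorithms whose running time depends only on the maximum degree $\Delta$. The *stable assignment* problem is one of them: each customer picks an adjacent server, and nobody should be able to lower the load it experiences by switching. Czygrinow et al. [2] solved it in $O(\Delta^5)$ rounds. Brandt, Keller, Rybicki, Suomela, and Uitto [1] used token dropping to obtain $O(\Delta^4)$ rounds for customers of degree two, a case known as *stable orientation*.

This is unusual for an equilibrium problem. A locally optimal cut is also the equilibrium of a simple potential game, but it requires $\Omega(\log n)$ deterministic rounds already for $\Delta=3$ [8]. We ask which games have equilibria that can be found locally.

We answer this for congestion games in terms of the customers' cost functions. The answer depends on how a customer's best choice can jump when prices cross a threshold; see Table 1. For the general problems in its first two rows, the best previous upper bound that we know is polylogarithmic in $n$ [3].

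| Possible jumps | Example of a customer | Rounds |
|---|---|---|
| add, drop, or swap one server | needs a basis of a matroid | $O(1)$ |
| also add or drop two servers together | needs an even number of servers | $\Theta(\log^* n)$ |
| some jump involves three or more servers | needs either server $a$, or both $b$ and $c$ | $\log^{\Theta(1)} n$ |

*Table 1: The worst-case complexities of Theorem 1, for bounded degrees and finitely many cost values.*

### 1.1 Stable assignments of bundles

A *cost function* on a finite set $N$ is a map $f\colon 2^N\to\mathbb R\cup\{\infty\}$ that is not identically $\infty$. Consider a bipartite graph of customers and servers. Each customer $c$ has a cost function $f_c$ on its numbered ports, called its *type*. Each edge has a connection cost $w_{cs}$, and each server has a nondecreasing latency function $L_s$.

> Every customer $c$ chooses a *bundle* $X$ of adjacent servers and pays
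> $$f_c(X)+\sum_{s\in X}\bigl(w_{cs}+L_s(\mathrm{load}(s))\bigr),$$
> where $\mathrm{load}(s)$ counts the customers that use $s$. The assignment is *stable* if no customer can pay less by changing its bundle.

The problem of [1, 2] has $w=0$ and $L_s(j)=j$, and its types are $0$ on singletons and $\infty$ elsewhere.

**Three kinds of customers.** For prices $p\in\mathbb R^N$, write $(f+p)(X)=f(X)+\sum_{i\in X}p_i$. Two distinct sets $X,Y$ form a *tie* of $f$ if, for some $p$, they are exactly the minimizers of $f+p$. We call $f$

- *substitutable* if every tie has $|X\setminus Y|\le1$ and $|Y\setminus X|\le1$;
- *non-branching* if every tie has $|X\triangle Y|\le2$;
- *branching* if some tie has $|X\triangle Y|\ge3$.

The substitutable functions are the negatives of gross substitutes valuations [5, 23]. The non-branching functions are the valuated delta-matroids of [6]. Both properties can be tested by linear programming.

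Let $\Gamma$ be any set of types with values in $\mathbb Q\cup\{\infty\}$. A *$\Gamma$-assignment problem* is specified by a degree bound, finitely many types from $\Gamma$, and a finite set of rationals from which connection costs and latencies are drawn. The task is to find a stable assignment in any such instance.

**Theorem 1.** *In the LOCAL model, the following holds for every $\Gamma$.*

1. *If all types in $\Gamma$ are substitutable, every $\Gamma$-assignment problem can be solved in $O(1)$ rounds.*
2. *If all types are non-branching but some type is not substitutable, every $\Gamma$-assignment problem can be solved in $O(\log^* n)$ rounds, and one of them requires $\Omega(\log^* n)$ rounds.*
3. *If some type is branching, every $\Gamma$-assignment problem can be solved in $\log^{O(1)}n$ rounds, and one of them requires $\Omega(\log n)$ rounds.*

*The algorithms are deterministic, and the lower bounds also hold for randomized algorithms.*

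The upper bound in (3) is due to [3]. Our main contributions are the upper bounds in (1) and (2). For classical congestion games the middle class disappears.

**Corollary 2.** *Let $\Sigma$ be a nonempty family of subsets of $\{1,\dots,d\}$, none containing another. Suppose that every customer must choose a bundle in $\Sigma$ and pays only latencies, which are positive. If $\Sigma$ is the family of bases of a matroid, then $O(1)$ rounds suffice for every degree bound and every finite set of rational latency values. Otherwise $\Omega(\log n)$ rounds are needed for some such choice.*

### 1.2 Generalization: $r$-stable orientations

Our algorithms solve a more general problem.

> Every node $v$ of a graph has a cost function $f_v$ on its incident edges. The cost of an orientation is $\sum_v f_v(\text{edges entering }v)$. The orientation is *$r$-stable* if its cost is finite and cannot be lowered by reversing at most $r$ edges.

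The stable orientations of [1] are the case $f_v(X)=|X|^2$ and $r=1$. An instance has *sensitivity* at most $W$ if every edge $e$ has an endpoint $v$ such that $f_v$ is finite everywhere and $|f_v(X\triangle\{e\})-f_v(X)|\le W$ for all $X$.

**Theorem 3.** *Let $r,W\ge1$ and $\Delta\ge2$ be integers known to the nodes. Consider instances of degree at most $\Delta$ and sensitivity at most $W$, with costs in $\mathbb Z\cup\{\infty\}$. An $r$-stable orientation can be found deterministically*

1. *in $\Delta^{O(rW)}$ rounds if all $f_v$ are substitutable;*
2. *in $\Delta^{O(rW)}+O(rW\log^* n)$ rounds if all $f_v$ are non-branching.*

Neither class can be enlarged. Let $\Gamma$ be a set of types with finite rational values. A *$\Gamma$-orientation problem* is specified by $r$, finitely many types from $\Gamma$, and a finite set of rational prices. Each $f_v$ is one of these types plus such prices; nodes of degree one may also have prices alone. The task is to find an $r$-stable orientation.

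**Theorem 4.** *For every set $\Gamma$ of types with finite rational values, Theorem 1 holds with $\Gamma$-orientation problems in place of $\Gamma$-assignment problems.*

Brandt et al. [1] were also looking for natural problems that are solvable in $\operatorname{poly}(\Delta)$ rounds but not in $O(\Delta)$ rounds. Load balancing with larger $r$ gives such problems, with arbitrarily large exponents.

**Theorem 5.** *Let $\Delta\ge3$, and let each $f_v$ be a convex integer-valued function of the indegree, possibly depending on $v$, with slopes in $[-2,2]$. An $r$-stable orientation can be found in $\Delta^{O(r)}$ rounds. Every deterministic algorithm whose running time is independent of $n$ needs $\Omega\bigl((\Delta-1)^{\lceil r/2\rceil}\bigr)$ rounds.*

This does not decide the $\Omega(\Delta^2)$ conjecture of [1], which concerns $r=1$ and quadratic costs. For that special case, their upper bound is also much better than Theorem 3.

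**Open question for future work.** Can stable assignments of substitutable customers with integer costs be found in $\operatorname{poly}(\Delta,W)$ rounds, where $W$ bounds the absolute values of the latencies?

### 1.3 Conflict removal game

Token dropping works because a chain of improvements runs through servers of decreasing load. With connection costs, or with servers that complement each other, there are no such levels.

We instead let every node begin by claiming its favorite set of incoming edges. An edge claimed by both endpoints, or by neither, is a *conflict*. We charge a penalty $t$ for each conflict and a fee $\lambda$ for each change of a claim, and we keep the claims such that no change, of any size, is profitable. Then we raise $t$ until no conflict is left. Whenever some changes are about to become profitable, we perform them until none remains. This last task is the conflict removal game.

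**New ideas.** Two choices make the process local.

- The fee grows with the penalty, but $k$ times more slowly. For non-branching costs it suffices to watch changes that affect at most two conflicts. Such a change can only become profitable if its size is below $2k$.
- We give the fee an irrational offset. All changes that break even at the same moment then have the same size per removed conflict. For substitutable costs, this provides enough structure to avoid symmetry breaking.

### 1.4 Organization of the paper

Sections 2 and 3 cover related work and preliminaries. Section 4 solves the conflict removal game, and Section 5 derives the upper bounds. Section 6 proves the lower bounds in terms of $n$, and Section 7 proves Theorem 5.

## 2 Related work

### 2.1 Distributed complexity of equilibria and local optima

Hirvonen et al. [7] view Nash equilibria as locally verifiable labelings and study two particular games. Balliu et al. [3] solve every local potential problem on bounded-degree graphs in polylogarithmic time. They ask for the complexity landscape of these problems, and whether $O(\log^* n)$ can be told from $\Omega(\log n)$ algorithmically. Theorems 1 and 4 give such a test for families of problems in which prices can be added freely. They do not classify each problem with fixed prices. Binary labeling problems, which have degree constraints and no costs, were classified on trees in [9].

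For unweighted matchings in bounded-degree graphs, short augmenting paths can be eliminated in constant time in 2-colored graphs [10] and in $O(\log^* n)$ rounds in general [11]. For weighted matchings, [11] gives an approximation of the total weight. Theorem 3 gives exact local optimality everywhere, for bounded integer weights.

### 2.2 Congestion games and discrete convexity

Congestion games and their potential function are due to Rosenthal [4]. Ackermann, Röglin, and Vöcking [12] showed that matroids are exactly the inclusion-free strategy spaces that guarantee polynomial convergence of best responses. Corollary 2 is a distributed counterpart, and its lower bound uses the same kind of obstruction. Polynomial convergence does not by itself imply locality, as locally optimal cuts show.

Classifying valuations by the directions in which demand jumps is the approach of Baldwin and Klemperer [16]. Feder [13] identified delta-matroids as the obstacle to copying a variable in Boolean constraint systems. Lemma 7 below is a valuated version of the composition theorem of Bouchet and Cunningham [14]; for constant-parity valuations see [15]. Our fee plays the role of the $\varepsilon$-optimality used in scaling algorithms [17], and treating augmentations of equal length together goes back to Hopcroft and Karp [18].

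## 3 Preliminaries

We use the LOCAL model [19]. The nodes of a graph $G=(V,E)$ have unique $O(\log n)$-bit identifiers and exchange unbounded messages with their neighbors in synchronous rounds. Randomized algorithms must succeed with probability at least $1-1/n$.

We use two classical results. A graph of maximum degree $d$ can be colored with $O(d^2)$ colors in $O(\log^* n)$ rounds [19]. Coloring a directed cycle with $O(1)$ colors takes $\Omega(\log^* n)$ rounds, even with randomness [19, 20].

It follows from the definitions that substitutable functions and non-branching functions are both closed under adding prices or constants, positive scaling, replacing $X$ by its complement, and sums over disjoint ground sets. Non-branching functions are also closed under complementing a single coordinate.

**Lemma 6.** *Let $f$ be a cost function, and let $X$ and $Y$ have finite cost.*

1. *If $f(Y)<f(X)$, there is a tie $\{X,Z\}$ with $f(Z)<f(X)$.*
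2. *If $X$ and $Y$ minimize $f$ and $i\in X\triangle Y$, there is a tie $\{X,Z\}$ such that $Z$ minimizes $f$ and $i\in X\triangle Z\subseteq X\triangle Y$.*

*Proof.* Identify sets with 0/1 vectors. Take the convex hull of the points $(Z,f(Z))$ with $f(Z)<\infty$, and add the ray in direction $(0,1)$. All these points are vertices of the resulting polyhedron. Its bounded edges are the ties, and its unbounded edges have direction $(0,1)$. A polyhedron lies in the cone spanned by the edges at any vertex, so
$$(Y-X,\;f(Y)-f(X))=(0,\mu)+\sum_Z\mu_Z\,(Z-X,\;f(Z)-f(X)),$$
where $\mu\ge0$, all $\mu_Z>0$, and each $\{X,Z\}$ is a tie. The last coordinate gives (1). In (2), it shows that every $Z$ in the sum is a minimizer. The vectors $Z-X$ never have opposite signs in a coordinate, so $X\triangle Y$ is the union of the sets $X\triangle Z$. ∎

**Lemma 7.** *Let $f$ be non-branching on $N\cup\{i,j\}$, where $i,j\notin N$. Define $g(X)=\min\{f(X),f(X\cup\{i,j\})\}$ for $X\subseteq N$. If $g$ is not identically $\infty$, it is non-branching.*

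*Proof.* Let $\{X,Y\}$ be a tie of $g$. After adding prices on $N$, we may assume that $X$ and $Y$ are exactly the minimizers of $g$. For $J\subseteq\{i,j\}$ put $f_J(Z)=f(Z\cup J)$. Suppose that $f_\emptyset$ or $f_{\{i,j\}}$ attains $\min g$ at both $X$ and $Y$. Then extreme prices on $i$ and $j$ give a tie of $f$ with difference $X\triangle Y$, and we are done.

Otherwise we may assume that $X$ is the only minimizer of $f_\emptyset$ and $Y$ is the only minimizer of $f_{\{i,j\}}$. Add small generic prices on $N$, so that this remains true and every $f_J$ that is not identically $\infty$ has a unique minimizer.

If $f_{\{i\}}$ and $f_{\{j\}}$ were both identically $\infty$, a suitable price on $i$ would make $\{X,Y\cup\{i,j\}\}$ a tie of $f$. Its difference has at least three elements, which is impossible. So assume that $f_{\{i\}}$ has a unique minimizer $Z$. A very large price on $j$ and a suitable price on $i$ make $\{X,Z\cup\{i\}\}$ a tie. A very negative price on $i$ and a suitable price on $j$ make $\{Z\cup\{i\},Y\cup\{i,j\}\}$ a tie. Hence $|X\triangle Z|\le1$ and $|Z\triangle Y|\le1$. ∎

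The substitutable functions are exactly the M$^\natural$-convex set functions. This follows from the characterization by minimizers [21, Theorem 6.30] and the characterization of generalized polymatroids by edge directions [22, Section 17]. Convex functions of $|X|$ are standard examples. We need Murota's intersection theorem.

**Theorem 8** ([21, Theorem 8.17]). *Let $A$ and $B$ be substitutable functions on the same set, and let $X$ minimize $A+B$ with finite value. Then there are prices $p$ such that $X$ minimizes both $A+p$ and $B-p$.*

## 4 The conflict removal game

Fix an instance as in Theorem 3, with all $f_v$ non-branching. Set
$$T=W+1,\qquad k=2r(W+3),\qquad \lambda(t)=\frac{t+\sqrt2}{k}.$$
For every *time* $t\in[0,T]$ we have $0<\lambda(t)<1/(2r)$.

Let $H$ be the set of half-edges, that is, pairs $(v,e)$ with $v\in e$. For a set $x\subseteq H$ of *claimed* half-edges, let $x_v$ be its part at $v$, and let $F(x)=\sum_vf_v(x_v)$. We call $x$ a *state* if $F(x)<\infty$. An edge is a *conflict* if both or neither of its half-edges are claimed. Let $D(x)$ be the number of conflicts.

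A *move* from $x$ is a nonempty set $Z\subseteq H$ such that $x\triangle Z$ is a state. Its *slack* at time $t$ is
$$s_t(x,Z)=a-\sigma t+|Z|\,\lambda(t),\qquad\text{where } a=F(x\triangle Z)-F(x),\quad \sigma=D(x)-D(x\triangle Z).$$
We put $s_t(x,\emptyset)=0$. A move is *tight* if its slack is zero. A state is *robust* if no move has negative slack.

A time $t\in[0,T]$ is *critical* if
$$a-\sigma t+\ell\,\lambda(t)=0\tag{1}$$
for some integers $a,\sigma,\ell$ with $\sigma\in\{1,2\}$ and $1\le\ell<\sigma k$. The critical times depend only on $r$ and $W$.

**Objective.** We are given a critical time $t$ and a state that is robust at $t$. The task is to find a state that is robust at $t$ and has no tight move.

**Theorem 9.** *The conflict removal game can be solved in $\Delta^{O(k)}$ rounds, after $O(k\log^* n)$ rounds of preprocessing that depend only on $G$ and $k$. If all $f_v$ are substitutable, no preprocessing is needed.*

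### 4.1 The structure of tight moves

**Lemma 10.** *There are $O(kW)$ critical times. For each critical time $t$ there is a number $\rho\in(0,k)$ such that every integer solution $(a,\sigma,\ell)$ of (1) satisfies $\ell=\rho\sigma$.*

*Proof.* There are fewer than $3k$ admissible pairs $(\sigma,\ell)$. For each of them, $\sigma t-\ell\lambda(t)$ has slope in $(0,2)$, so it is an integer for at most $2T+1$ times $t$.

Let $(a^*,\sigma^*,\ell^*)$ witness that $t$ is critical. Then $(\sigma^*-\ell^*/k)\,t=a^*+\ell^*\sqrt2/k$, so $t$ is irrational. For any integer solution of (1), eliminating $\lambda(t)$ gives $(\ell^*\sigma-\ell\sigma^*)\,t=\ell^*a-\ell a^*$. Hence $\ell^*\sigma=\ell\sigma^*$, and we take $\rho=\ell^*/\sigma^*$. ∎

A move *affects* an edge if it creates or removes a conflict there. It is *simple* if it affects at most two edges.

**Lemma 11.** *Fix a state $x$ and any time $t$.*

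1. *If some move has negative slack, then some simple move has negative slack.*
2. *If $x$ is robust and a tight move affects $e$, then a simple tight move affects $e$.*

*Proof.* For $K\subseteq E$, let $g(K)$ be the minimum of $F(y)+tD(y)+\lambda(t)|x\triangle y|$ over all $y\subseteq H$ whose set of conflicts is $K$. We claim that $g$ is non-branching.

The function $F(y)+\lambda(t)|x\triangle y|$ is non-branching on $H$. For each edge $e$, add a function of three new bits: copies of its two half-edges, and a bit $z_e$. Its value is $tz_e$ if $z_e$ indicates whether the copies are equal, and $\infty$ otherwise. Its four points of finite cost are at pairwise distance two, so it is non-branching. Applying Lemma 7 to each half-edge and its copy produces $g$. The state $x$ supplies a finite value at every stage. This proves the claim.

Let $K_0$ be the set of conflicts of $x$, and let $\Phi=F(x)+tD(x)$, so that $g(K_0)\le\Phi$. In (1) we have $\min g<\Phi$. Either $g(K_0)<\Phi$, or Lemma 6(1) gives a set $K$ with $|K\triangle K_0|\le2$ and $g(K)<\Phi$. In both cases we get a simple move of negative slack. In (2), both $K_0$ and the set of conflicts after the tight move minimize $g$, with value $\Phi$. Now apply Lemma 6(2) to the element $e$. ∎

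The next lemma shows that, as in token dropping, nothing is used twice during the game.

**Lemma 12.** *Let $x$ be robust and let $Z$ be tight from $x$. Then $x'=x\triangle Z$ is robust. If $Z'$ is tight from $x'$, then $Z\cap Z'=\emptyset$ and $Z\cup Z'$ is tight from $x$.*

*Proof.* For every move $Z'$ from $x'$,
$$s_t(x',Z')=s_t(x,Z)+s_t(x',Z')=s_t(x,Z\triangle Z')+2\lambda(t)\,|Z\cap Z'|.$$
Both terms on the right are nonnegative, and both vanish if $Z'$ is tight. ∎

By induction, a sequence of tight moves changes each half-edge at most once. Call a conflict *removable* if some tight move removes it.

**Lemma 13.** *Let $x$ be robust at a critical time.*

1. *Every tight move removes a conflict and creates none.*
2. *If a conflict is not removable, it is still not removable after a tight move.*
3. *A removable conflict $e$ is removed by a tight move that uses only half-edges of nodes within distance $2k$ of $e$.*

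*Proof.* By Lemma 10, a tight move has $|Z|=\rho\sigma$, so $\sigma>0$. A simple move that creates a conflict has $\sigma\le0$ and is therefore not tight. Lemma 11(2) now gives (1). Claim (2) follows from Lemma 12.

For (3), take a simple tight move $Z$ that removes $e$. It has $|Z|\le2\rho<2k$. Link two half-edges of $Z$ if they share a node or an edge. Each connected component is a move, and the slack of $Z$ is the sum of their slacks. These slacks are nonnegative, so every component is tight. Take the component that removes $e$. ∎

### 4.2 The coloring algorithm

*Proof of Theorem 9 for non-branching costs.* In the preprocessing, color the edges with $\Delta^{O(k)}$ colors so that edges of equal color are at distance at least $4k+2$. This takes $O(k\log^* n)$ rounds.

Then process the colors one by one. Every conflict $e$ of the current color searches for a move as in Lemma 13(3), and performs one if it exists. This takes $O(k)$ rounds. The chosen moves touch no common node or edge, so their union is tight.

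After its turn, $e$ is either not a conflict or not removable, and by Lemma 13 it stays that way. At the end no conflict is removable, so there is no tight move. The final state is robust by Lemma 12. ∎

### 4.3 Conflict removal without symmetry breaking

Assume now that all $f_v$ are substitutable. We show that tight moves can be found along paths, and that all paths with the same port numbers can be used simultaneously. Fix a critical time $t$ and a robust state $x$, and write $\lambda=\lambda(t)$.

**Blocks and free sets.** Regard every node and every edge as a *block*, consisting of its half-edges. Each half-edge lies in one node block and one edge block. For a subset $Z$ of a block $\beta$, define $c_\beta(Z)$ as follows. For a node, $c_v(Z)=f_v(x_v\triangle Z)-f_v(x_v)+\lambda|Z|$. For an edge, $c_e(Z)$ is $t$ if $Z$ creates a conflict, $-t$ if it removes one, and $0$ otherwise. The slack of a move $Z$ is $\sum_\beta c_\beta(Z\cap\beta)$.

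The functions $A(y)=F(y)+\lambda|x\triangle y|$ and $B(y)=t\sum_e\bigl||y\cap e|-1\bigr|$ are substitutable, and $x$ minimizes their sum. Both are sums over disjoint blocks. By Theorem 8 there are therefore numbers $q_h$, equal to the prices up to sign, such that the reduced costs
$$\hat c_v(Z)=c_v(Z)+\sum_{h\in Z}q_h,\qquad \hat c_e(Z)=c_e(Z)-\sum_{h\in Z}q_h$$
are all nonnegative. These numbers are used only in the analysis.

Call $Z\subseteq\beta$ *free* in $\beta$ if $\hat c_\beta(Z)=0$. A nonempty set $Z\subseteq H$ is a tight move exactly when $Z\cap\beta$ is free in every block $\beta$. The free sets of a block are the differences between $x\cap\beta$ and the minimizers of a substitutable function. So Lemma 6(2) gives the following.

> $(\ast)$ If $Z$ and $Z'$ are free in $\beta$ and $h\in Z\triangle Z'$, there is a set $R$ with $h\in R\subseteq Z\triangle Z'$ and $|R|\le2$ such that $Z\triangle R$ is free. If $Z=\emptyset$ and $|R|=2$, exactly one element of $R$ is claimed.

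**Routes.** View each half-edge as an arc between its two blocks. It is directed from the node to the edge if it is claimed, and from the edge to the node otherwise. A *step* in a block is either one half-edge, or a pair consisting of an entering and a leaving half-edge. By $(\ast)$, every element of a free set lies in a free step contained in that set.

A *route* is a directed walk $\beta_0,h_1,\beta_1,\dots,h_\ell,\beta_\ell$ with $\ell\ge1$. Its step of *index* $i$ lies in $\beta_i$. This step is $\{h_1\}$ for $i=0$, is $\{h_\ell\}$ for $i=\ell$, and is $\{h_i,h_{i+1}\}$ otherwise. The cost of a route is the sum of the costs $c_{\beta_i}$ of its steps, and the route is *free* if its cost is zero. This can be checked from the blocks of the route alone. The numbers $q_h$ cancel along a route, so a route is free exactly when all its steps are free.

Let the *sign* of a block be $0$ for a node, $1$ for a conflict, and $-1$ for any other edge. An interior step in an edge block costs $0$. Hence a route of finite cost, with end blocks of signs $\sigma_0$ and $\sigma_1$, costs $a-(\sigma_0+\sigma_1)t+\ell\lambda$ for some integer $a$. By Lemma 10, every free route satisfies
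$$\ell=\rho\,(\sigma_0+\sigma_1).\tag{2}$$
In particular $\ell<2k$, and each end block of a free route is a node or a conflict.

**Lemma 14.** *Every removable conflict is an end block of a free route.*

*Proof.* Let the tight move $Z$ remove $e$. Then $Z\cap e=\{h_1\}$ is free in $e$. Suppose that $h_1$ leaves $e$; otherwise use the same argument backwards.

Given $h_i\in Z$ entering a block $\beta_i$, choose a free step in $\beta_i$ that contains $h_i$ and lies inside $Z$. If it is $\{h_i\}$, we have a free route. Otherwise let $h_{i+1}$ be its other element and continue. If a half-edge ever recurred, we would have a closed walk of some length $\ell>0$ whose steps are all free pairs. Its cost would be $a+\ell\lambda=0$ for an integer $a$, contradicting Lemma 10. So the process stops. ∎

Number the half-edges within each block, using ports at nodes and the order of the two identifiers at edges. The *pattern* of a route records whether $\beta_0$ is a node and, for each $h_i$, its numbers in its two blocks. There are $\Delta^{O(k)}$ patterns of length less than $2k$. Two routes with the same pattern that have the same block at the same index are equal.

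**Lemma 15.** *The set of all half-edges on the free routes of one pattern is empty or a tight move.*

*Proof.* All these routes have the same length $\ell$ and the same end signs $\sigma_0,\sigma_1$. Consider two of them, possibly equal, with half-edges $h_1,\dots,h_\ell$ and $h'_1,\dots,h'_\ell$. Suppose that either

- $h_i=h'_j$, or
- $h_i$ enters a block, $h'_{j+1}$ leaves it, and $\{h_i,h'_{j+1}\}$ is free in it.

Then $h_1,\dots,h_i,h'_{j+1},\dots,h'_\ell$ is a free route with end signs $\sigma_0,\sigma_1$. By (2) its length is $\ell$. Hence $i=j$, and the two routes are equal.

Fix a block $\beta$, and let $U_1,\dots,U_m$ be the steps that our routes take in $\beta$. They are free, they have distinct indices, and by the first case above they are pairwise disjoint. We must show that their union $U$ is free. We may assume $m\ge2$.

Suppose that $\beta$ is an edge. Then it contains two singleton steps, so it is an end block and hence a conflict. Its half-edges therefore both leave it or both enter it. The two steps then both have index $0$ or both have index $\ell$, which is impossible.

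So $\beta$ is a node. Suppose that a step of index $i$ contains a half-edge $h$ such that $\{h\}$ is free in $\beta$. If $h$ enters $\beta$, the part of its route up to this step is a free route, and (2) gives $i=\rho\sigma_0$. If $h$ leaves $\beta$, the part from this step onwards is a free route, so $\ell-i=\rho\sigma_1$ and again $i=\rho\sigma_0$. Thus at most one step contains such a half-edge, and we number the steps so that none of $U_2,\dots,U_m$ does.

Let $b\ge2$. Then $U_b$ is a pair. By the second case above, the only free step inside $U$ that meets $U_b$ is $U_b$ itself. Hence every free subset of $U$ that meets $U_b$ contains $U_b$.

Now assume inductively that $Z=U_1\cup\dots\cup U_{b-1}$ is free. Apply $(\ast)$ to $Z$, to $Z'=U_b$, and to some $h\in U_b$. The free set $Z\triangle R\subseteq U$ contains $h$, so it contains $U_b$. Since $|R|\le2$, we get $R=U_b$, and $Z\cup U_b$ is free. By induction, $U$ is free. ∎

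*Proof of Theorem 9 for substitutable costs.* A *sweep* goes through all patterns of length less than $2k$ in a fixed order. For each pattern it performs the move of Lemma 15 in the current state, which takes $O(k)$ rounds. The state remains robust by Lemma 12. Let $M=\Delta^{O(k)}$ bound the number of half-edges at nodes within distance $2k$ of an edge. We run $M+1$ sweeps.

Suppose that a conflict $e$ is removable at the end. By Lemma 13 it was a removable conflict throughout. At the start of each sweep, it is therefore an end block of a free route $P$. Either a half-edge in a block of $P$ changes before the pattern of $P$ is reached, or $P$ is still free at that point and its half-edges change. So each sweep changes one of the at most $M$ half-edges near $e$. No half-edge changes twice, which is a contradiction. Hence no tight move remains. ∎

## 5 Finding stable orientations and assignments

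### 5.1 Utilizing the conflict removal game

Nothing needs to be done between critical times.

**Lemma 16.** *Let $0\le t<t'\le T$, with no critical time strictly between $t$ and $t'$. Let $x$ be robust at $t$. If $t$ is critical, assume also that $x$ has no tight move at $t$. Then $x$ is robust at $t'$.*

*Proof.* Otherwise, by Lemma 11(1), some simple move $Z$ has negative slack at $t'$. Its slack is an affine function of time with slope $|Z|/k-\sigma$, and it is nonnegative at $t$. So the slope is negative, which means $\sigma\in\{1,2\}$ and $|Z|<\sigma k$. The slack vanishes at some time in $[t,t')$, and this time is critical by definition. It must therefore equal $t$, contrary to the assumption. ∎

*Proof of Theorem 3.* Each node first claims a minimizer of $f_v$. This state is robust at time $0$. We go through the critical times in increasing order and solve the conflict removal game at each of them. By Lemma 16, each game receives a robust state, and the final state $x$ is robust at time $T$. The running times follow from Lemma 10 and Theorem 9, since the preprocessing is done only once.

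Suppose that $x$ has a conflict $e$. Change the claim on $e$ at the endpoint given by the sensitivity bound. This move has slack at most $W-T+\lambda(T)<0$, a contradiction. So $x$ is an orientation of finite cost.

Reversing at most $r$ edges either gives infinite cost, or is a move with $\sigma=0$ and $|Z|\le2r$. In the second case, robustness shows that the cost changes by at least $-2r\lambda(T)>-1$. Costs are integers, so the cost does not decrease. ∎

### 5.2 Stable assignments

*Proof of the upper bounds in Theorems 1 and 4.* Multiply all finite costs by a common denominator. For orientation problems, cases (1) and (2) then follow from Theorem 3.

In an assignment problem, direct an edge towards its server exactly when the customer uses it. Give a server of indegree $j$ the cost $L_s(1)+\dots+L_s(j)$. This is convex in $j$ and hence substitutable. Give a customer the value of its type, plus the connection costs, on its outgoing edges. The sensitivity is at most the largest absolute value of a latency.

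The cost of the orientation is Rosenthal's potential [4]: when one customer changes its bundle, the potential changes by the same amount as that customer's payment. With the other customers fixed, this payment is $f_c$ plus prices. So by Lemma 6(1), a non-branching customer that can improve can do so by changing at most two edges. Every 2-stable orientation is therefore a stable assignment, and Theorem 3 gives cases (1) and (2).

For case (3) we use the main result of [3]. Suppose that degrees are bounded, the label set is finite, and the potential is a sum of constant-radius terms. Then a labeling that no constant-radius change improves can be found in $\log^{O(1)}n$ deterministic rounds. Assignments have this form, with the bundles of finite cost as labels. So do $r$-stable orientations, because an improving set of edges has an improving connected component. ∎

**An example.** Let the edges of a graph have weights in $\{1,\dots,w\}$. Call an edge *selected* if it points to its endpoint with the larger identifier. A node with $j$ selected edges pays $(w+1)\max\{0,j-1\}$, minus the weight of its selected incoming edges. These costs are non-branching, and in a 1-stable orientation the selected edges form a matching. Theorem 3 thus finds, in $\Delta^{O(rw)}+O(rw\log^* n)$ rounds, a matching whose weight cannot be increased by changing at most $r$ edges.

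## 6 Lower bounds in terms of $n$

Fix a type $f$ with $d$ ports and a tie $\{X,Y\}$. The prices $p$ that witness the tie are described by a rational linear equation and strict rational inequalities, so we may take $p$ rational. After renaming, there are two cases to consider.

- **Pair case.** If $f$ is non-branching but not substitutable, we can choose the tie so that $Y=X\cup\{1,2\}$ and $1,2\notin X$.
- **Branching case.** If $f$ is branching, we can choose it so that $1,2,3\in X\triangle Y$.

In the pair case we arrange nodes of type $f$ in a directed cycle, with port 2 of each node facing port 1 of the next.

In the branching case we arrange them in a complete binary tree of depth $q$. Its edges are properly colored with $1,2,3$, and an edge of color $i$ joins the two ports numbered $i$. Each leaf has two remaining ports among $1,2,3$, which we call *boundary ports*.

### 6.1 Stable assignments

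*Proof of the lower bounds in Theorem 1.* Choose a rational $\gamma>0$ such that, under $f+p$, every bundle other than $X$ and $Y$ exceeds the minimum by more than $3\gamma$. If at most three prices change, each by at most $\gamma$, then every best bundle is $X$ or $Y$.

In the pair case, put a server between consecutive customers, with latency $-\gamma$ at load 1 and $\gamma$ at load 2. All other ports get private servers of latency $0$, and every port $i$ has connection cost $p_i$. In a stable assignment every customer chooses $X$ or $Y$. Its payment for $Y$ minus its payment for $X$ equals
$$\gamma\cdot\bigl(\#\text{neighbors choosing }Y-\#\text{neighbors choosing }X\bigr).\tag{3}$$
So no three consecutive customers make the same choice. Color each customer by its choice and by whether its predecessor makes the same choice. This is a proper 4-coloring of the cycle, which requires $\Omega(\log^* n)$ rounds.

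In the branching case we use no connection costs. On each tree edge of color $i$, put a server with latency $p_i-\gamma$ at load 1 and $p_i+\gamma$ at load 2. Fix $B\in\{X,Y\}$. A boundary port $i$ gets a private server of latency $p_i+\gamma$ if $i\in B$, and $p_i-\gamma$ otherwise. This server acts like a child that has chosen $B$. Every other unused port $i$ gets a private server of latency $p_i$.

Again every customer chooses $X$ or $Y$. Formula (3) still holds, because each of the ports $1,2,3$ lies in exactly one of $X$ and $Y$. So a customer whose two children make the same choice must make the other choice. By induction, the root's choice is determined by $B$, and it differs for the two values of $B$. The two instances have $\Theta(2^q)$ nodes and agree within distance $q$ of the root. Any algorithm that succeeds with probability above $1/2$ therefore needs $\Omega(\log n)$ rounds. ∎

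*Proof of Corollary 2.* Let $f$ be $0$ on $\Sigma$ and $\infty$ elsewhere. Its ties are the edges of $\operatorname{conv}(\Sigma)$. By [24], $\Sigma$ is the family of bases of a matroid exactly when every such edge swaps one element for another. In that case Theorem 1(1) applies.

For the converse, consider the polyhedron $\operatorname{conv}(\Sigma)+\mathbb R^d_{\ge0}$. Its vertices are exactly the members of $\Sigma$, since none contains another. Its bounded edges are the ties that have strictly positive witnessing prices, and these edges connect all vertices.

Suppose that each such tie has $|X\triangle Y|\le2$. Then each is a swap, so all members of $\Sigma$ have the same size. Adding a constant to all prices then preserves minimizers, so every tie has positive witnessing prices and is a swap. Thus $\Sigma$ is the family of bases of a matroid.

Any other $\Sigma$ therefore has a tie with $|X\triangle Y|\ge3$ and positive prices, which we may take rational. Use the tree construction above with $\gamma<\min_ip_i$. ∎

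### 6.2 Stable orientations

*Proof of the lower bounds in Theorem 4.* Every node of the cycle or tree gets the cost function $f+p$. Additive constants do not matter, so assume that its value is $0$ at $X$ and $Y$, and lies in $[\gamma,\mu]$ elsewhere, for rationals $0<\gamma\le\mu$. Choose an integer $m>2\mu/\gamma$, and let $r=d\,2^{m+1}$. Unused ports other than boundary ports lead to degree-one nodes of cost zero.

In the pair case, suppose that $m$ consecutive nodes of a long cycle each have exactly one incoming cycle edge. Each of them costs at least $\gamma$. Reorient their edges so that their incoming sets alternate between $X$ and $Y$. This reverses at most $dm\le r$ edges, saves at least $m\gamma$, and adds at most $2\mu$ at the two adjacent cycle nodes. So in an $r$-stable orientation, directed paths on the cycle have at most $m$ edges. Coloring each node by the length of the longest such path that starts there gives a proper $(m+1)$-coloring. This requires $\Omega(\log^* n)$ rounds.

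In the branching case, attach to each boundary port a child of degree one, called an *anchor*. There are two orientations in which the incoming sets of the tree nodes alternate between $X$ and $Y$ by depth. Let $O$ be one of them. An anchor costs $0$ if its edge agrees with $O$, and $\gamma$ otherwise. We claim that $O$ is the only $r$-stable orientation. The two choices of $O$ give instances that differ only at the anchors, so the claim implies the $\Omega(\log n)$ bound.

Take any other orientation, and call an edge *wrong* if it disagrees with $O$. Consider the graph formed by the wrong edges among tree nodes and anchors. Let $K$ be a component that contains an endpoint of some wrong edge; it may be a single node. Call a node *costly* if it costs at least $\gamma$. A node of $K$ that is not costly is a tree node whose incoming set has switched between $X$ and $Y$, so both its children are in $K$. Hence every node of $K$ is costly or has a costly descendant in $K$.

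Let $u$ be a deepest node of $K$; it is costly. Let $v$ be the highest ancestor of $u$ in $K$ at distance at most $m$ from $u$, possibly $u$ itself. Let $K'$ consist of $v$ and its descendants in $K$, so that $|K'|<2^{m+1}$. Reverse all wrong edges incident to $K'$, except the edge from $v$ to its parent. This reverses at most $r$ edges. All nodes of $K'$ other than $v$ now cost $0$, and no cost outside $K'$ changes.

If $v$ is the top node of $K$, then $v$ also costs $0$, and the total has decreased. Otherwise $v$ is at distance exactly $m$ from $u$. Before the reversal, each node on the path from $v$ to $u$ was costly or had a child in $K'$ off this path. So $K'$ had more than $m$ costly nodes, and the total has decreased by at least $m\gamma-\mu>0$. In both cases the orientation was not $r$-stable. ∎

## 7 Superlinear-in-$\Delta$ lower bounds

Balliu et al. [25] proved that maximal matching in 2-colored graphs of maximum degree $d$ takes $\Omega(d)$ rounds for deterministic algorithms whose running time is independent of $n$. As in [1], we reduce from this problem. We obtain a larger bound by spreading each node over a tree.

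*Proof of Theorem 5.* The upper bound is Theorem 3(1) with $W=2$.

For the lower bound, let $q=\lceil r/2\rceil$, and take a 2-colored graph of maximum degree $(\Delta-1)^q$. Replace every node by a complete $(\Delta-1)$-ary tree of depth $q-1$. Distribute its edges among the leaves, at most $\Delta-1$ to each. The new graph has maximum degree at most $\Delta$, and the original graph can simulate it without slowdown.

Fix a reference direction on all edges, from the left roots towards the right roots. Directed paths have at most $2q-1\le r$ edges. Given an orientation, say that an edge carries one unit of flow, in the reference direction, if the orientation disagrees with the reference there. The *excess* of a node is its inflow minus its outflow, which equals a constant minus its indegree.

A non-root node costs twice the absolute value of its excess. A root with $j$ flow-carrying edges costs $1$ if $j=0$, and $2(j-1)$ otherwise. These are convex functions of the indegree with slopes in $[-2,2]$.

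Consider an $r$-stable orientation. If a non-root node has positive excess, follow the flow backwards until reaching a root or a node of negative excess. Removing the flow on this path saves $2$ at one end and adds at most $1$ at the other, a contradiction. Negative excess is excluded symmetrically. So flow is conserved at all non-root nodes.

If a root has at least two flow-carrying edges, follow the flow to a root on the other side. Removing this path again saves $2$ and adds at most $1$. Hence the original edges that carry flow form a matching.

If both endpoints of an original edge were unmatched, their trees would carry no flow. Adding flow on the path between their roots would then save $2$. So the matching is maximal, and the bound of [25] applies with $d=(\Delta-1)^q$. ∎
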